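# Resonant Discount Rates in γ-Aggregative Games

Claude

*Autonomous unpublished manuscript*

In a γ-aggregative game, each player responds to the actions of the others, discounted by their distance in a digraph. Garg and Jaakkola proposed these games as a structurally stable model. We show that, for the sum aggregator, even the existence of accurate pure equilibria can be maximally unstable. All our games have binary actions and 1-Lipschitz payoffs.

For each prime power $q$, we construct $n$-player digraphs on which every game has a pure $O(\sqrt{\ln n})$-equilibrium when the discount rate is a fixed power of $1/q$. At every other fixed rate, the worst-case regret on the same digraphs is $n^{1/2+o(1)}$, and no digraph has a larger exponent. The same jump occurs at each good rate if the players ignore only the outermost layer of the network. For an arbitrary prescribed rate, a second construction gives a jump from $O(\ln n)$ to $n^{1/36}$. Conversely, on undirected networks where players track two groups separately, the good rates have measure zero whenever the exponent $1/2$ is attained.

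## 1 Introduction

Games with many weakly interacting players tend to have approximate equilibria in pure strategies [2; 3; 4]. If one player can change another's payoff by at most $\Delta$, then an $n$-player binary game has a pure $O(\Delta\sqrt{n\ln n})$-equilibrium, and some games require regret $\Omega(\Delta\sqrt n)$ [3]. Structure can do much better: for binary anonymous games the bound is $O(\Delta)$ [3]. When the structure is estimated from data, it matters whether such a guarantee survives small errors in the model.

Garg and Jaakkola [1] raised the issue of stability for *γ-aggregative games*. Here a player aggregates the actions at each distance in a digraph, discounts successive layers by $\gamma$, and stops at a horizon $\ell$, which is at most the width $W_G$ of the digraph. They state two guarantees:

- Convex Lipschitz payoffs admit a pure $O(\Delta\sqrt{\ln n})$-equilibrium [1, Theorem 1].
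- Cutting the horizon from $W_G$ to $L$ degrades an equilibrium by an amount that depends on $\gamma$ and $W_G-L$ [1, Theorem 4].

Both need qualification. The first applies Talagrand's inequality with an $\ell_1$ Lipschitz constant where a Euclidean one is required. It fails in general, as the linear games in [3, Section 4] show. The error term in the proof of the second also depends on the size of the aggregates. It is $O(\gamma^{L+1})$ when each layer is averaged, but it can be large for the sum aggregator, which [1] also uses in its learning formulation and experiments.

A much weaker kind of stability might still hold for sums. Suppose that a network is so favorable that *every* game on it has a pure $O(\sqrt{\ln n})$-equilibrium. We perturb $\gamma$ slightly, or shorten the horizon by one, and let the players move to *any* new profile. Must an accurate pure equilibrium still exist?

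We show that the answer is no, with the largest possible loss in the exponent. On one explicit family of digraphs, the bound $O(\sqrt{\ln n})$ holds at the *resonant* rates $1/q,1/q^2,\ldots$. The worst-case regret is $n^{1/2+o(1)}$ at all other fixed rates, and also at the resonant rates once the outermost layer is dropped (Theorem 3). No choice of $\gamma$ avoids the phenomenon: every rate suffers a polynomial jump on some digraph (Theorem 4). Finally, for undirected networks and aggregates split into two groups, a guarantee on a set of rates of positive measure does propagate, in weakened form, to all rates bounded away from 1 and all horizons (Theorem 5).

The closest earlier lower bound is the mass matching pennies game of Azrieli and Shmaya [3], and we use their idea of cancelling the payoffs of two opposed teams. They can choose the interaction matrix freely. Ours must be the discounted distance matrix of a digraph on which all games have accurate equilibria at a neighboring parameter value. Arieli and Babichenko [5] first connected approximate equilibria with discrepancy theory. From that theory we take the rounding theorem and volume argument of Lovász, Spencer and Vesztergombi [6], and the bounds of Matoušek, Nikolov and Talwar [7], whose upper bound rests on a theorem of Banaszczyk [8]. The spectrum of the rank metric is due to Delsarte [9]. Positivity of discounted distance matrices is studied in [10; 11].

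## 2 Setting

Let $G$ be a strongly connected digraph on $n\ge2$ players, and let $\operatorname{dist}(j,i)$ be the length of a shortest path from $j$ to $i$. As in [1], the width $W_G$ is the diameter minus one. For $\gamma\in(0,1)$ and $0\le\ell\le W_G$, define $M=M_G(\gamma,\ell)$ by

$$M_{ij}=\begin{cases}\gamma^{\operatorname{dist}(j,i)-1}&\text{if }1\le \operatorname{dist}(j,i)\le \ell+1,\\ 0&\text{otherwise.}\end{cases}$$

At a profile $a\in\{0,1\}^n$, player $i$ receives $u_i(a_i,(Ma)_i)$, where $u_i$ is 1-Lipschitz in its second argument. This is the γ-aggregator of [1] with a sum in each layer, except that [1] divides by $\sum_{t\le\ell}\gamma^t$. That factor lies in $[1,1/(1-\gamma)]$ and affects only our constants.

The *regret* $r_i(a)\ge0$ is the most that player $i$ can gain by a unilateral change. A profile is a pure strategy $\epsilon$-Nash equilibrium ($\epsilon$-PSNE) if all regrets are at most $\epsilon$. The guarantee offered by the network is

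$$\epsilon(G,\gamma,\ell)=\sup_{u_1,\ldots,u_n}\ \min_{a}\ \max_i\ r_i(a).$$

Our upper bounds do not use convexity. Our lower bounds use payoffs that are affine in the aggregate. All results therefore also hold if the supremum is restricted to the convex payoffs of [1].

In a *two-group game*, the players are partitioned into two groups, and each player sees the discounted sum over each group separately. Payoffs are 1-Lipschitz for the $\ell_1$ norm on this pair. The corresponding supremum, over payoffs and partitions, is $\epsilon_2(G,\gamma,\ell)\ge\epsilon(G,\gamma,\ell)$.

Section 3 collects two tools, Section 4 presents the constructions, and Section 5 gives the converse. The main text contains sketches, and the complete proofs are in the Supplementary (Section 6).

## 3 Theoretical foundations

The *factorization norm* of a real matrix $B$ is

$$\nu(B)=\min\Big\{\max_i\|v_i\|_2\,\max_j\|w_j\|_2\ :\ B_{ij}=\langle v_i,w_j\rangle\Big\}.$$

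It is usually written $\gamma_2$. The following consequence of [6; 7] supplies all our equilibria.

**Lemma 1.** There is an absolute constant $C$ such that $\epsilon(G,\gamma,\ell)\le\epsilon_2(G,\gamma,\ell)\le C\,\nu(M)\sqrt{\ln n}\le C\sqrt{n\ln n}$.

We thus want a metric whose discounted distance matrix has small factorization norm at some rates and many large eigenvalues at others. Let $q$ be a prime power, $\mathbb M=\mathbb F_q^{d\times d}$ and $N=|\mathbb M|=q^{d^2}$. Let $A_t$ be the $N\times N$ indicator matrix of the relation $\operatorname{rank}(x-y)=t$, and put $T_z=\sum_{t=0}^d z^tA_t$. The next facts are known [9; 10], and we include a short proof.

**Lemma 2.**

(a) If $z=q^{-j}$ for an integer $j\ge1$, then $T_z$ is positive semidefinite with unit diagonal.

(b) The matrices $A_t$ have a common eigenspace of dimension greater than $N/4$ on which $T_z$ acts as
$$\Phi_d(z)=\prod_{j=0}^{d-1}(1-q^jz).$$
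In particular, $A_t$ acts there as the coefficient of $z^t$ in $\Phi_d$.

A large factorization norm does not by itself obstruct equilibria. For instance, every game with acyclic influences has an exact one. The constructions must turn large eigenvalues into conflict, even though each player sees only one number.

## 4 Resonance in γ-Aggregative Games

Fix a prime power $q$. Let $\mathcal R=\{q^{-1},q^{-2},\ldots\}$, and let $\operatorname{gap}(\gamma)$ be the distance from $\gamma$ to $\mathcal R$.

For $d\ge2$, define a template digraph $H$ on $4d$ vertices. Start with a directed cycle $c_0\to c_1\to\cdots\to c_{2d-1}\to c_0$. Put $X=c_0$ and $Y=c_d$, and call $P=c_1$ and $Q=c_{d+1}$ the *hubs*. Attach to $P$ a two-way path of length $d$ ending at a vertex $U$, and to $Q$ another ending at $V$.

The digraph $G_d$ has a player $(u,x)$ for every vertex $u$ of $H$ and every $x\in\mathbb M$. Its arcs are

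- $(u,x)\to(v,x)$ for each arc $u\to v$ of $H$;
- $(u,x)\to(u,y)$ when $u$ is a hub and $\operatorname{rank}(x-y)=1$.

**Theorem 3.** The digraph $G=G_d$ has $n=4dq^{d^2}$ players and width $4d-1$. As $d\to\infty$:

(a) For each fixed $\gamma\in\mathcal R$, we have $\epsilon(G,\gamma,W_G)=O(\sqrt{\ln n})$.

(b) Uniformly for $\gamma$ in any compact subset of $(0,1)$,
$$1+\epsilon(G,\gamma,W_G)=n^{o(1)}\big(1+\operatorname{gap}(\gamma)\sqrt n\big).$$
In particular, $\epsilon(G,\gamma,W_G)=n^{1/2+o(1)}$ for each fixed $\gamma\notin\mathcal R$.

(c) For each fixed $\gamma\in\mathcal R$, we have $\epsilon(G,\gamma,W_G-1)=n^{1/2+o(1)}$.

*Proof.* (Sketch.) Apart from a sparse correction, every block of $M$ is a multiple of $T_\gamma$, so (a) follows from Lemmas 1 and 2. For (b), the copies of $X$ and $Y$ play matching pennies. The direction of the cycle makes each team hear the other much more strongly than itself. For (c), the outermost layer joins the copies of $U$ and $V$. We give the hub players payoffs that make them cancel the resonant part of the signal. The two teams then play matching pennies through the missing layer. $\square$

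The layer removed in (c) carries at most a fraction $\gamma^{2d}\to0$ of the total weight seen by any player. The contrast also persists for bounded payoffs, at the price of convexity. Divide the payoffs in (c) by our lower bound on the regret and clip them to $[-1,1]$. The resulting game has an $n^{-1/2+o(1)}$-PSNE at the full horizon. With the same payoffs and one layer fewer, it has no $\frac12$-PSNE.

One might hope that only special rates are exposed to such jumps. The next result rules this out.

**Theorem 4.** For every $\gamma\in(0,1)$, there is a sequence of strongly connected digraphs $G$, with $n\to\infty$, such that:

(a) $\epsilon(G,\gamma,W_G)=O(\ln n)$;

(b) $\epsilon(G,\gamma,W_G-1)\ge n^{1/36}$ for large $n$;

(c) for each fixed $\gamma'\in(\gamma,1)$, $\epsilon(G,\gamma',W_G)\ge n^{1/36}$ for large $n$.

*Proof.* (Sketch.) We use $3\times3$ matrices and realize three distances by subdivided arcs. A theorem on gaps between primes lets us tune the field size so that the three weights nearly resonate. A central hub prevents the subdividing vertices from spoiling the cancellation or increasing the diameter. $\square$

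Thus, for the sum aggregator and any $\gamma$, the loss in [1, Theorem 4] has no bound in terms of $\gamma$ and $W_G-L$ alone, even if the players may switch to a different equilibrium.

## 5 Stability from a set of discount rates

The good rates in Theorem 3 are isolated. For two-group games on undirected networks, some such sparsity is unavoidable.

**Theorem 5.** For all $b,\mu\in(0,1)$, there are $\alpha\in(0,1)$ and $C$ with the following property. Let $G$ be undirected and connected, and let $E\ge1$. Suppose that $\epsilon_2(G,\gamma,W_G)\le E$ for all $\gamma$ in a subset of $(0,b]$ of measure at least $\mu$. Then, for every $\gamma'\in(0,b]$ and every horizon $\ell$,
$$\epsilon_2(G,\gamma',\ell)\le C\,E^{\alpha}\,n^{(1-\alpha)/2}(\ln n)^{3/2}.$$

*Proof.* (Sketch.) On undirected networks, Lemma 1 can be reversed up to logarithms. The matrix $M_G(z,W_G)$ is a polynomial in $z$ with bounded entries on the unit disk. Smallness on a set of positive measure spreads to a smaller disk, and Cauchy's estimate then controls every truncation. $\square$

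Consequently, if a sequence of undirected networks has $\epsilon_2=n^{1/2+o(1)}$ at one fixed rate and some horizons, then the rates with $\epsilon_2(G,\gamma,W_G)\le n^{o(1)}$ form a null set. This set can still be infinite. For the graph on $\mathbb M$ with adjacency matrix $A_1$, it is exactly $\mathcal R$ (Section 6.5).

## Conclusion

For discounted sums, whether a network guarantees accurate pure equilibria can depend on the exact discount rate and on the most distant layer. For rates of the form $1/q$, with $q$ a prime power, the resulting loss has the largest possible exponent. We do not know which other rates admit the exponent $1/2$, and we do not expect $1/36$ to be optimal. We also leave open whether Theorem 5 extends to digraphs or to a single group.

## References

[1] V. K. Garg and T. Jaakkola. Local aggregative games, *NIPS*, 2017.

[2] E. Kalai. Large robust games, *Econometrica*, 72(6), pp. 1631-1665, 2004.

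[3] Y. Azrieli and E. Shmaya. Lipschitz games, *Mathematics of Operations Research*, 38(2), pp. 350-357, 2013. arXiv:1107.1520.

[4] M. Kearns and Y. Mansour. Efficient Nash computation in large population games with bounded influence, *UAI*, 2002.

[5] I. Arieli and Y. Babichenko. Simple approximate equilibria in games with many players, *EC*, 2017. arXiv:1701.07956.

[6] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices, *European Journal of Combinatorics*, 7(2), pp. 151-160, 1986.

[7] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy, *International Mathematics Research Notices*, 2020. arXiv:1408.1376.

[8] W. Banaszczyk. Balancing vectors and Gaussian measures of n-dimensional convex bodies, *Random Structures & Algorithms*, 12(4), pp. 351-360, 1998.

[9] P. Delsarte. Bilinear forms over a finite field, with applications to coding theory, *Journal of Combinatorial Theory A*, 25(3), pp. 226-241, 1978.

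[10] M. Koohestani, N. Obata, and H. Tanaka. Scaling limits for the Gibbs states on distance-regular graphs with classical parameters, *SIGMA*, 17, 2021.

[11] H. Tanaka. Characterizing graphs with fully positive semidefinite Q-matrices, *arXiv:2208.11002*, 2022.

[12] R. C. Baker, G. Harman, and J. Pintz. The difference between consecutive primes, II, *Proceedings of the London Mathematical Society*, 83(3), pp. 532-562, 2001.

## 6 Supplementary

### 6.1 Existence of equilibria and the rank metric

We use these standard properties of $\nu$ [7, Section 2]:

- It is a norm, unchanged by transposition or by padding with zeros.
- It is at most the largest Euclidean norm of a row, and likewise of a column.
- It satisfies $\nu(B\otimes B')=\nu(B)\nu(B')$.
- For a square matrix, it is at least the average singular value.

A positive semidefinite matrix with unit diagonal is a Gram matrix of unit vectors, so it has $\nu=1$. This includes the indicator matrix of any equivalence relation.

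Let $\operatorname{herdisc}(B)$ be the maximum, over submatrices $B'$ formed from columns of $B$, of the minimum of $\|B's\|_\infty$ over sign vectors $s$.

**Theorem (Lovász, Spencer and Vesztergombi [6]).** If $B$ has $k$ columns and $p\in[0,1]^k$, then some $a\in\{0,1\}^k$ satisfies $\|B(a-p)\|_\infty\le\operatorname{herdisc}(B)$.

**Theorem (Matoušek, Nikolov and Talwar [7]).** There is an absolute constant $C$ such that every $B$ with at most $n$ rows, $n\ge2$, satisfies $\operatorname{herdisc}(B)\le C\nu(B)\sqrt{\ln n}$. Moreover, for some $k$, it has a $k\times k$ submatrix $B'$ with $|\det B'|^{1/k}\ge\nu(B)/(C\ln n)$.

**Proof of Lemma 1.** Fix a two-group game. For $p\in[0,1]^n$, let $g_i(p)$ be $u_i(1,\cdot)-u_i(0,\cdot)$ evaluated at the aggregates of $p$. By Brouwer's theorem, the map that sends $p$ to $p+g(p)$, clipped coordinatewise to $[0,1]$, has a fixed point. There, $p_i>0$ implies $g_i(p)\ge0$, and $p_i<1$ implies $g_i(p)\le0$.

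Round the fractional coordinates of each group by [6], obtaining a profile $a$. Each of a player's two aggregates moves by at most $\operatorname{herdisc}(M)$, so $|g_i(a)-g_i(p)|\le4\operatorname{herdisc}(M)$. If $a_i=1$ then $p_i>0$, and if $a_i=0$ then $p_i<1$. Since $M_{ii}=0$, a deviation does not change the deviator's aggregates. Every regret is therefore at most $4\operatorname{herdisc}(M)$, and we apply [7]. Finally, $\nu(M)\le\sqrt n$ because the entries of $M$ lie in $[0,1]$. $\square$

**Proof of Lemma 2.** (a) For uniform $v\in\mathbb F_q^{d\times j}$, we have $\Pr(xv=yv)=q^{-j\operatorname{rank}(x-y)}$. Thus $T_z$ is an average of indicator matrices of equivalence relations.

(b) Let $\psi$ be a nontrivial additive character of $\mathbb F_q$. For invertible $w$, the character $x\mapsto\psi(\operatorname{tr}wx)$ is an eigenvector of every $A_t$. Since multiplication by $w$ preserves rank, its eigenvalue for $T_z$ is
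$$\phi_d(z)=\sum_{x\in\mathbb M}z^{\operatorname{rank}x}\psi(\operatorname{tr}x).$$
These characters are orthogonal, and there are $N\prod_{i=1}^d(1-q^{-i})>N/4$ of them.

Write $x=\begin{pmatrix}s&b^\top\\ c&x'\end{pmatrix}$ and $t=\operatorname{rank}x'$. Unless $b^\top$ lies in the row space of $x'$ and $c$ in its column space, the rank of $x$ does not depend on $s$, so the sum over $s$ vanishes.

In the remaining case, write $b^\top=v^\top x'$ and $c=x'u$. The rank is $t$ if $s=v^\top x'u$, and $t+1$ otherwise. Summing over $s$ gives
$$(1-z)z^t\,\psi(v^\top x'u)\,\psi(\operatorname{tr}x').$$
The pairing $(b,c)\mapsto v^\top x'u$ is nondegenerate between two $t$-dimensional spaces, so $\sum_{b,c}\psi(v^\top x'u)=q^t$. Hence $\phi_d(z)=(1-z)\phi_{d-1}(qz)$. As $\phi_0=1$, we get $\phi_d=\Phi_d$. $\square$

### 6.2 Threshold games

We first adapt the volume argument of [6] to the $\ell_1$ norm. Put $c_*=44^{-4}$.

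**Lemma 6.** Let $B$ be a real $k\times k$ matrix.

(a) Some $p\in[\frac14,\frac34]^k$ satisfies $\|B(a-p)\|_1\ge k|\det B|^{1/k}/22$ for all $a\in\{0,1\}^k$.

(b) If at least $k/4$ singular values of $B$ are at least $\lambda$, then some $p\in[\frac14,\frac34]^k$ satisfies $\|B(a-p)\|_1\ge c_*\lambda k$ for all $a\in\{0,1\}^k$.

*Proof.* (a) We may assume $\det B\ne0$. Put $s=|\det B|^{1/k}/22$. For each $a$, the set of $p$ with $\|B(a-p)\|_1\le sk$ has volume $(2sk)^k/(k!\,|\det B|)\le(e/11)^k$. The union of these $2^k$ sets has volume less than $2^{-k}$, so it does not cover $[\frac14,\frac34]^k$.

(b) Let $\theta=c_*\lambda$. Adding $\theta$ to every singular value gives a matrix $B'=B+\theta O$ with $O$ orthogonal. Then $|\det B'|^{1/k}\ge\lambda^{1/4}\theta^{3/4}=44\theta$. Choose $p$ for $B'$ by (a). Since $\|O(a-p)\|_1\le k$, we get $\|B(a-p)\|_1\ge2\theta k-\theta k$. $\square$

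All our lower bounds use games of the following form. Each *active* player has a center $p_i\in[\frac14,\frac34]$ and a sign $\sigma_i$. We call it a *contrarian* if $\sigma_i=1$ and a *conformist* if $\sigma_i=-1$. Its payoff is
$$u_i(a_i,g)=-\sigma_i\,a_i\,\big(g-(Mp)_i\big).$$
Centers are $\frac12$ unless specified. Every other player has $p_i=0$, and its payoff is $-a_i$ times an arbitrarily large constant. It therefore suffices to consider profiles at which all inactive players choose 0.

Put $h=M(a-p)$. An active player has regret $r_i=\max\{0,\sigma_i(2a_i-1)h_i\}$. For every $t_i\in[\frac14,\frac34]$,
$$r_i\ge\tfrac14|h_i|+\sigma_i(a_i-t_i)h_i.$$
Indeed, the last term is at most $\frac34|h_i|$ when $r_i=|h_i|$, and at most $-\frac14|h_i|$ when $r_i=0$.

Let $S$ be a set of active players with a common sign $\sigma$, and let $R_S$ be their total regret. Suppose that $\omega h_S=f+e$ for a scale $\omega\in(0,1]$. Multiplying the last display by $\omega$ and summing gives

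$$R_S\ge\tfrac14\|f\|_1+\sigma\langle a_S-t,f\rangle-\|e\|_1\qquad\text{for all }t\in[\tfrac14,\tfrac34]^S.\tag{1}$$

Here $t$ may depend on the profile.

Now let $X$ consist of contrarians and $Y$ of conformists, and put $\xi=a_X-p_X$ and $\zeta=a_Y-p_Y$. Suppose that $\omega h_X=B^\top\zeta+e_X$ and $\omega h_Y=B\xi+e_Y$. When we apply (1) to both sets with $t=p$, the inner products cancel. Thus

$$R_X+R_Y\ge\tfrac14\big(\|B\xi\|_1+\|B^\top\zeta\|_1\big)-\|e_X\|_1-\|e_Y\|_1.\tag{2}$$

### 6.3 Resonance with the optimal exponent

**Proof of Theorem 3.** We use the name of a template vertex also for its $N$ copies.

*Distances.* Let $\delta(u,v)$ be the length of a shortest walk in $H$ from $u$ to $v$ that contains a hub. The matrix coordinate changes only at hubs, by one rank-one matrix per step. Hence

$$\operatorname{dist}\big((u,x),(v,y)\big)=\begin{cases}\delta(u,v)+\operatorname{rank}(x-y)&\text{if }x\ne y,\\ \operatorname{dist}_H(u,v)&\text{if }x=y.\end{cases}$$

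Between cycle vertices, $\delta\le(d-1)+(2d-1)$. Between the cycle and an attached path, in either direction, $\delta\le d+(2d-1)$. Within one attached path, $\delta\le2d$. Between depths $i$ and $j$ of different attached paths, $\delta=i+d+j$.

So $\delta\le3d-1$, except that $\delta(U,V)=\delta(V,U)=3d$. The diameter is therefore $4d$. It is attained exactly between $(U,x)$ and $(V,y)$, in either order, when $x-y$ is invertible.

At the full horizon,
$$\gamma M=C\otimes T_\gamma+F\otimes I,\tag{3}$$
where $C_{vu}=\gamma^{\delta(u,v)}$ and $F_{vu}=\mathbf 1\{u\ne v\}\gamma^{\operatorname{dist}_H(u,v)}-C_{vu}$. Passing to horizon $W_G-1$ subtracts $\gamma^{4d}A_d$ from the $(U,V)$ and $(V,U)$ blocks of (3). An affected row loses at most $N\gamma^{4d}$, while the nearer hub alone contributes at least $N\gamma^{2d}$ to it. This justifies the remark after the theorem.

*Upper bounds.* Both $|C_{vu}|$ and $|F_{vu}|$ are at most $\gamma^{\operatorname{dist}_H(u,v)}$. For given $v$ and $t$, at most five vertices $u$ have $\operatorname{dist}_H(u,v)=t$: one on the cycle and two on each attached path. If $\gamma\in\mathcal R$, then $\gamma\le\frac12$, so the rows of $C$ and $F$ have $\ell_1$ norm at most 10. Lemma 2(a) gives $\nu(M)\le20/\gamma$, and Lemma 1 proves (a).

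Let $\gamma$ range over a compact interval in $(0,1)$, and let $\gamma_0$ be a nearest point of $\mathcal R$. Then $\gamma_0$ is bounded away from 0, and $|\gamma^t-\gamma_0^t|=O(\operatorname{gap}(\gamma))$ uniformly in $t$. By the triangle inequality, $\nu(M)=O(1+\operatorname{gap}(\gamma)\sqrt n)$. Lemma 1 gives the upper bound in (b), and its general bound gives the one in (c).

From now on, put $\rho=\gamma^d$ and $T=T_\gamma$, and take $d$ so large that $\rho\le\frac18$.

*Lower bound in (b).* Activate $X$ as contrarians and $Y$ as conformists. By Lemmas 2(b) and 6(b), we can choose $p_X$ so that $\|T\xi\|_1\ge c_*|\Phi_d(\gamma)|N$ at every profile. We have $\delta(X,Y)=\delta(Y,X)=d$ and $\delta(X,X)=\delta(Y,Y)=2d$, so
$$\gamma h_X=\rho T\zeta+\rho^2(T-I)\xi,\qquad \gamma h_Y=\rho T\xi+\rho^2(T-I)\zeta.$$
By (2),
$$R_X+R_Y\ge\big(\tfrac\rho4-\rho^2\big)\big(\|T\xi\|_1+\|T\zeta\|_1\big)-2N\ge\tfrac\rho8\,c_*|\Phi_d(\gamma)|N-2N.$$
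Some player therefore has regret at least $c_*\gamma^d|\Phi_d(\gamma)|/16-1$.

Next,
$$|\Phi_d(\gamma)|=\gamma^dq^{\binom d2}\prod_{j=0}^{d-1}\big|1-q^{-j}/\gamma\big|.$$
Fix $j_0$ such that $q^{-j_0}\le\gamma/2$ throughout our interval, and let $d>j_0$. The factors with $j\ge j_0$ have product at least $\prod_{i\ge1}(1-2^{-i})>\frac14$. The remaining factors form a fixed rational function whose zeros in the interval are simple and lie in $\mathcal R$. So the whole product is $\Omega(\operatorname{gap}(\gamma))$.

Since $\gamma^{O(d)}q^{\binom d2}=n^{1/2-o(1)}$, we obtain
$$1+\epsilon(G,\gamma,W_G)\ge\max\{1,\operatorname{gap}(\gamma)\,n^{1/2-o(1)}\},$$
which proves (b).

*Lower bound in (c).* Now $T$ is positive semidefinite. Activate $P$, $Q$ and $U$ as contrarians and $V$ as conformists. Put $\xi=a_U-p_U$ and $\zeta=a_V-p_V$. On the eigenspace of Lemma 2(b), $A_d$ acts as $(-1)^dq^{\binom d2}$. We can thus choose $p_U$ so that $\|A_d\xi\|_1\ge c_*q^{\binom d2}N$ at every profile.

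On the indices $(P,Q,U,V)$, the matrix $F$ is diagonal with entries in $[-1,0]$, and
$$C=\begin{pmatrix}1&\rho&\rho&\rho^2\\ \rho&1&\rho^2&\rho\\ \rho&\rho^2&\rho^2&\rho^3\\ \rho^2&\rho&\rho^3&\rho^2\end{pmatrix}.$$
Define
$$v=a_P-p_P+\rho\xi,\quad w=a_Q-p_Q+\rho\zeta,\quad s=T(v+\rho w),\quad s'=T(\rho v+w).$$
At horizon $W_G-1$,
$$\begin{aligned}\gamma h_P&=s+e_P,&\gamma h_U&=-\gamma^{4d}A_d\zeta+\rho s+e_U,\\ \gamma h_Q&=s'+e_Q,&\gamma h_V&=-\gamma^{4d}A_d\xi+\rho s'+e_V,\end{aligned}$$
where each error vector has $\ell_1$ norm at most $N$.

Apply (1) to $P$ with $t=p_P-\rho\xi$, and to $Q$ with $t=p_Q-\rho\zeta$. Both vectors have entries in $[\frac14,\frac34]$. The two inner products add up to
$$\langle v,Tv\rangle+2\rho\langle v,Tw\rangle+\langle w,Tw\rangle\ge0.$$
Writing $\Sigma=\|s\|_1+\|s'\|_1$, we obtain $R_P+R_Q\ge\Sigma/4-2N$. By (2),
$$R_U+R_V\ge\tfrac14\gamma^{4d}\|A_d\xi\|_1-\rho\Sigma-2N.$$
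Add these inequalities and divide by the number $4N$ of active players. Some player has regret at least
$$c_*\gamma^{4d}q^{\binom d2}/16-1=n^{1/2-o(1)}.\qquad\square$$

### 6.4 Instability at every discount rate

**Proof of Theorem 4.** Constants may depend on $\gamma$ and, in (c), on $\gamma'$. For a large integer $m$, put
$$\tau(z)=\sum_{j=0}^mz^{-j},\qquad L=\lceil1.525\,m\rceil\ge m+1,\qquad K=L+m+1.$$
By [12], the interval $[x-x^{0.525},x]$ contains a prime for all large $x$. Choose a prime $q$ with $|q-\tau(\gamma)|=O(q^{0.525})$. Then $q=\Theta(\gamma^{-m})$ and $\gamma^K=\Theta(q^{-2.525})$. We use Lemma 2 with $d=3$ and $N=q^9$.

*The digraph.* The *core* consists of two copies $X,Y$ of $\mathbb M$ and a set $Z$ of $8N$ further vertices. For $x\in X$ and $y\in Y$ with $x-y$ singular, add a directed *private path* in each direction, each with its own interior vertices. Its length is $L$ if $\operatorname{rank}(x-y)\le1$, and $L+m$ if the rank is 2.

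Give each core vertex the labels $\operatorname{out}=L$ and $\operatorname{in}=m+1$. An interior vertex that lies $i$ steps after the start of its path and $j$ steps before the end gets
$$\operatorname{out}=\max\{L-i,1\},\qquad\operatorname{in}=\max\{m+1-j,1\}.$$
Since $i+j\ge L\ge m+1$, such a vertex satisfies
$$\operatorname{out}\le j\quad\text{and}\quad\operatorname{in}\le i.\tag{4}$$

Finally, add a *spine* through a central hub $o$:
$$s_{L-1}\to\cdots\to s_1\to s_0=o=s'_0\to s'_1\to\cdots\to s'_m.$$
For each vertex $u$ off the spine, add the arcs $u\to s_{\operatorname{out}(u)-1}$ and $s'_{\operatorname{in}(u)-1}\to u$. For $t\ge1$, add $o\to s_t$ and $s'_t\to o$. The labels $(\operatorname{out},\operatorname{in})$ are $(t,1)$ at $s_t$ and $(1,t)$ at $s'_t$ for $t\ge1$, and $(0,0)$ at $o$.

At most a fraction $2/q$ of the matrices are singular. Hence $N\le n=O(mq^{17})$ and $K=O(\ln n)$. Since $17/36<0.475$, we also have $n^{1/36}=o(q^{0.475})$.

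*Distances.* Along any arc, $\operatorname{out}$ falls by at most one and $\operatorname{in}$ rises by at most one. The routes along the spine are therefore shortest:
$$\operatorname{dist}(u,o)=\operatorname{out}(u),\qquad\operatorname{dist}(o,v)=\operatorname{in}(v).$$
In particular, the digraph is strongly connected.

Consider a walk from $u$ to $v$, both off the spine, that avoids $o$. It uses only private paths. If it is not contained in one of them, the core vertices split it into at least two pieces. The first has length at least $\operatorname{out}(u)$, and the last has length at least $\operatorname{in}(v)$. This follows from (4) for an interior endpoint, and from $L\ge m+1$ for a core endpoint. So, for distinct $u,v$ off the spine,
$$\operatorname{dist}(u,v)=\operatorname{out}(u)+\operatorname{in}(v)\quad\text{unless $u$ precedes $v$ on one private path.}\tag{5}$$

Two core vertices joined by a private path are at distance equal to its length. Other distinct core vertices are at distance $K$. If $u$ or $v$ is outside the core, then $\operatorname{out}(u)+\operatorname{in}(v)<K$. Thus $W_G=K-1$, and the outermost layer consists of the core pairs that have no private path.

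Let $J$ denote the all-ones matrix. At rate $z$ and full horizon, the core submatrix of $zM$ is $z^K(J-I)$, with the following matrix added in the $(X,Y)$ and $(Y,X)$ blocks:
$$B_z=z^{K-1}(1-z)\big[\tau(z)(I+A_1)+A_2\big].$$
On the eigenspace of Lemma 2(b), $I+A_1$ acts as $-q(q+1)$, and $A_2$ acts as $q(q^2+q+1)$. So $B_z$ acts as
$$\lambda(z)=z^{K-1}(1-z)\,q\,\big[q^2+q+1-(q+1)\tau(z)\big].\tag{6}$$

*Part (a).* Put $k=q^2+q+1$. For a subspace $S\subseteq\mathbb F_q^3$, the condition that $x-y$ vanishes on $S$ is an equivalence relation. Summing its indicator over the $k$ planes gives $A_1+kI$. Summing over the $k$ lines gives $A_2+(q+1)A_1+kI$. Both sums have $\nu\le k$. Therefore
$$\nu(B_\gamma)=O\big(\gamma^Kq^2(1+|\tau(\gamma)-q|)\big)=O(1).$$

The matrix with entries $\gamma^{\operatorname{in}(v)+\operatorname{out}(u)}$ has $\nu\le1$. Subtract it and the two copies of $B_\gamma$ from $\gamma M$. The remainder has entries in $[-1,1]$. By (5), it splits into five parts:

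- the diagonal;
- the spine rows;
- the spine columns;
- the remaining entries in rows of interior vertices;
- the remaining entries in columns of interior vertices.

Each part has at most $K$ nonzero entries in every row, or at most $K$ in every column. Hence $\nu(M)=O(\sqrt K)$, and Lemma 1 proves (a).

*Part (b).* At horizon $W_G-1$, the core submatrix of $\gamma M$ vanishes outside the $(X,Y)$ and $(Y,X)$ blocks. These equal $B=B_\gamma+\gamma^K(I+A_1+A_2)$. By (6), $\lambda(\gamma)=O(1)$, so $B$ acts on the eigenspace as
$$\lambda(\gamma)+\gamma^Kq^3=\Theta(q^{0.475}).$$
Activate $X$ as contrarians and $Y$ as conformists, and choose $p_X$ by Lemma 6(b). Then (2), with no error terms, shows that some regret is $\Omega(q^{0.475})$.

*Part (c).* Let $z=\gamma'$. Then $\tau(z)=o(q)$, so (6) gives $\lambda(z)=\Omega(q^{0.475})$. Activate $X$ and $Z$ as contrarians and $Y$ as conformists, and choose $p_X$ for $B_z$ by Lemma 6(b). Let $\chi$ be the sum of $a_i-p_i$ over the core. Up to errors of at most 1 in each coordinate,
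$$zh_Z=z^K\chi\mathbf 1,\qquad zh_X=B_z\zeta+z^K\chi\mathbf 1,\qquad zh_Y=B_z\xi+z^K\chi\mathbf 1.$$

Apply (1) to $Z$ with the constant vector
$$t=\frac12-\frac{\sum_i\xi_i+\sum_i\zeta_i}{8N}.$$
Its entries lie in $[\frac14,\frac34]$, and the entries of $a_Z-t$ sum to $\chi$. Hence
$$R_Z\ge2Nz^K|\chi|+z^K\chi^2-8N.$$
By (2),
$$R_X+R_Y\ge\tfrac14\|B_z\xi\|_1-2Nz^K|\chi|-2N.$$
Adding and dividing by $10N$, some regret is at least $c_*\lambda(z)/40-1=\Omega(q^{0.475})$. $\square$

### 6.5 Stability on undirected networks

**Lemma 7.** There is an absolute constant $c>0$ such that every connected undirected $G$ satisfies $\epsilon_2(G,\gamma,\ell)\ge c\,\nu(M)/\ln n$.

*Proof.* Choose a uniformly random set $S$ of players. Let $M^S$ keep the entries of $M$ with row in $S$ and column outside $S$. The diagonal of $M$ is zero, so $M=4\,\mathbb E[M^S]$. Hence some $S$ has $\nu(M^S)\ge\nu(M)/4$.

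By [7], there are sets $Y\subseteq S$ and $X\subseteq S^c$, of equal size $k$, such that $B=M_{Y,X}$ has $|\det B|^{1/k}=\Omega(\nu(M)/\ln n)$. Use $S$ and $S^c$ as the groups. Activate $X$ as contrarians and $Y$ as conformists, and let each respond only to the sum over the opposite group, centered at $p$. Since $M$ is symmetric, (2) applies with $h_X=B^\top\zeta$ and $h_Y=B\xi$. Choosing $p_X$ by Lemma 6(a) forces regret at least $|\det B|^{1/k}/176$. $\square$

**Proof of Theorem 5.** We use the classical interpolation argument for propagation of smallness.

Fix $\gamma'$ and $\ell$. Choose a linear functional $\varphi$ on real matrices with $|\varphi|\le\nu$ and $\varphi(M_G(\gamma',\ell))=\nu(M_G(\gamma',\ell))$. Let $D_t$ be the indicator matrix of distance $t+1$, and put
$$f(z)=\sum_{t=0}^{W_G}\varphi(D_t)z^t.$$
For $|z|\le1$ and real $\theta$, the matrix $\sum_t\operatorname{Re}(e^{i\theta}z^t)D_t$ has entries in $[-1,1]$. Thus $|f|\le\sqrt n$ on the closed unit disk. By Lemma 7, $|f|\le\eta:=E\ln n/c$ on the given set of rates.

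Let $k\ge1$. That set contains points $t_0<\cdots<t_k$ with consecutive gaps at least $\mu/(3k)$. Otherwise a maximal set with such gaps would yield a cover of measure at most $2\mu/3$. Define
$$\psi_j(z)=\frac{z-t_j}{1-t_jz},\qquad g(z)=\sum_{j=0}^kf(t_j)\prod_{i\ne j}\frac{\psi_i(z)}{\psi_i(t_j)}.$$
We have $|\psi_i|\le1$ on the unit disk, and $|\psi_i(t_j)|\ge|i-j|\mu/(3k)$. So on that disk
$$|g|\le\eta\sum_{j=0}^k\frac{(3k/\mu)^k}{j!\,(k-j)!}\le\eta\Lambda^k,\qquad\Lambda=6e/\mu.$$

Put $b'=(1+b)/2$ and $\beta=(b+b')/(1+bb')<1$. For $|z|\le b'$ we have $|\psi_j(z)|\le\beta$, while $|\psi_j|=1$ on the unit circle. Since $f-g$ vanishes at every $t_j$, the maximum principle applies to $(f-g)/\prod_j\psi_j$ and gives
$$\max_{|z|\le b'}|f(z)|\le2\eta\Lambda^k+\sqrt n\,\beta^k.$$

Take
$$\alpha=\frac{\ln(1/\beta)}{\ln(\Lambda/\beta)},\qquad k=\left\lfloor\frac{\ln(\sqrt n/\eta)}{\ln(\Lambda/\beta)}\right\rfloor.$$
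If $k\ge1$, the last bound is at most $3\beta^{-1}\eta^\alpha n^{(1-\alpha)/2}$. If $k<1$, the same estimate follows from $|f|\le\sqrt n$. Cauchy's estimate now yields
$$\nu(M_G(\gamma',\ell))=\sum_{t\le\ell}\varphi(D_t)\gamma'^{\,t}\le\frac{3\beta^{-1}\eta^\alpha n^{(1-\alpha)/2}}{1-b/b'}.$$
Lemma 1 completes the proof. $\square$

It remains to verify the two claims after Theorem 5.

By Lemma 7, a rate with $\epsilon_2(G,\gamma,W_G)\le n^{o(1)}$ satisfies $\nu(M_G(\gamma,W_G))\le n^{1/4}$ for all large $n$. Suppose that such rates do not form a null set. Then, for some $n_0$ and $b<1$, the rates in $(0,b]$ that satisfy this inequality for all $n\ge n_0$ have positive measure. We may enlarge $b$ to include any given fixed rate. Lemma 1 and Theorem 5 then bound $\epsilon_2$ at that rate, for all horizons, by $n^{1/2-\alpha/4+o(1)}$. This excludes the exponent $1/2$.

Finally, the graph with adjacency matrix $A_1$ has $\gamma M=T_\gamma-I$ at the full horizon. For $\gamma\in\mathcal R$, Lemma 2(a) gives $\nu(M)\le2/\gamma$. For fixed $\gamma\notin\mathcal R$, the average singular value gives $\nu(M)\ge(|\Phi_d(\gamma)|-1)/4=n^{1/2-o(1)}$. By Lemmas 1 and 7, the good rates of this sequence are exactly $\mathcal R$.
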